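\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption*}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\dd}{\mathfrak{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title[The Bouncy Particle Sampler without curvature conditions]{Exponential Ergodicity of the Bouncy Particle Sampler without Curvature Conditions}
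\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The available criteria for exponential ergodicity of the Bouncy Particle Sampler constrain the Hessian of the potential, and so exclude the narrowing ridges and funnels found in hierarchical posteriors. We show that no such constraint is needed for targets given in closed form. Suppose that the density is bounded and that its logarithm is continuously differentiable and definable in an o-minimal structure, for instance built from algebraic operations, exponentials and logarithms. Then, for any positive refreshment rate, the sampler is geometrically ergodic if and only if the target has a finite exponential moment. The derivatives of the potential may grow at any speed. Convergence also holds in $L^2$, which gives a central limit theorem for every square integrable function, and a change of variable extends the result to thick tails. The main tool is a new finiteness principle for one-sided Lipschitz selections of convex sets. It produces a suitable vector field even when no Lipschitz one exists.
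\end{abstract}

\maketitle

\section{Introduction}

Consider a probability density $\bar\pi(x)\propto\exp\{-U(x)\}$ on $\R^d$, $d\geq2$, with a continuously differentiable potential $U:\R^d\to[0,\infty)$. The Bouncy Particle Sampler (\textsf{BPS}) of \cite{PdW,BVD} explores $\bar\pi$ with a particle which travels along straight lines, is reflected at random times off the level sets of $U$, and occasionally receives a fresh velocity. We ask for which targets it converges exponentially fast.

Deligiannidis, Bouchard-C\^ot\'e and Doucet \cite{DBD} gave the first general sufficient conditions. They treat potentials with bounded Hessian, under restrictions on the refreshment rate. They reach thinner tails, with $\|\nabla^2U\|$ small compared with $|\nabla U|$, by letting the refreshment rate grow, and thicker tails by the change of variable of \cite{JG}. Durmus, Guillin and Monmarch\'e \cite{DGM} showed that a constant rate often suffices for thin tails, again under upper bounds on the Hessian. The $L^2$ theory of \cite{ADNR,LW} assumes a Poincar\'e inequality, together with either $\nabla^2U\succeq-CI$ or $\|\nabla^2U\|\leq C(1+|\nabla U|)$. Recent results on entropy decay \cite{LL} and on a tempered sampler \cite{MN} also rest on Hessian bounds.

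These conditions already fail for $U(x)=x_1^2+x_2^2+x_1^2x_2^2$. Models with a log-scale parameter are further out of reach, since their ridges can narrow exponentially fast or faster. On the other hand, there is one evident necessary condition: a particle of unit speed cannot converge exponentially fast unless $\bar\pi$ has an exponential moment.

We prove that this condition is also sufficient whenever $U$ is \emph{tame}, that is, definable in an o-minimal structure. Tameness is qualitative. It rules out infinite oscillation, it can be read off the formula for $U$, and it imposes no polynomial or exponential bound on the derivatives of $U$. For tame targets, neither the curvature nor the value of the refreshment rate has any bearing on exponential ergodicity.

The proof has two parts. We first show that \textsf{BPS} is exponentially ergodic if there is a bounded vector field $F$ whose flow, in the tails, reduces $\bar\pi$-mass while almost not lowering $U$ and almost not increasing distances. This uses the virial $\langle F(x),v\rangle$, a type of test function familiar from hypocoercivity \cite{DMS,LW}. Only an \emph{upper} bound on the symmetric part of $\nabla F$ is needed. We then construct $F$. At finitely many points, admissible values are obtained by differentiating definable curves. Passing from finitely many points to all points is the purpose of the finiteness principles of Fefferman, Israel and Luli \cite{FIL} and Fefferman and Shvartsman \cite{FS}. These yield Lipschitz fields, which need not exist here (Example~\ref{ex:nolip}). We therefore prove a one-sided finiteness principle, which may be of independent interest.

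Section~\ref{sec:prelim} fixes notation and recalls what we need about tame functions. Section~\ref{sec:main} presents the results. Section~\ref{sec:aux} contains basic properties of \textsf{BPS} and the finiteness principle, and the main theorems are deduced in Section~\ref{sec:proof}.

\section{Background and notation}\label{sec:prelim}

Let $\psi$ be the uniform law on $\mathbb{S}^{d-1}$, $\ZZ:=\R^d\times\mathbb{S}^{d-1}$ and $\pi:=\bar\pi\otimes\psi$. We write $\|\cdot\|_2$ for the norm of $L^2(\pi)$ and $\Pi f(x,v):=\int f(x,w)\psi(\mathrm{d}w)$. For a vector field $F$ with Jacobian $\nabla F=(\partial_jF_i)_{i,j}$ we put
\[
\st F(x):=\max_{|v|=1}\langle v,\nabla F(x)v\rangle .
\]
An upper bound on $\st F$ is a one-sided Lipschitz condition. Note that $\dv F\leq d\,\st F$.

\subsection{Exponential ergodicity}
A Markov process on $\ZZ$ with semigroup $\{P^t:t\geq0\}$ and invariant law $\pi$ is \emph{$L^2$-exponentially ergodic} if, for some $C,c>0$,
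\[
\|P^tf-\pi(f)\|_2\leq C\re^{-ct}\|f\|_2,\qquad f\in L^2(\pi),\ t\geq0 .
\]
As in \cite{KM}, it is \emph{geometrically ergodic} if, for some $c>0$ and some $\pi$-a.e.\ finite function $V$,
\begin{equation}\label{eq:geo}
\|P^t(z,\cdot)-\pi\|_{\mathrm{TV}}\leq V(z)\re^{-ct},\qquad z\in\ZZ,\ t\geq0 .
\end{equation}

\subsection{The Bouncy Particle Sampler}
Put $n(x):=\nabla U(x)/|\nabla U(x)|$, and let $n(x)$ be a fixed unit vector where $\nabla U(x)=0$. \textsf{BPS} is the piecewise deterministic process $Z_t=(X_t,V_t)$ on $\ZZ$ with generator
\begin{equation}\label{eq:gen}
\LL f=\langle\nabla_xf,v\rangle+\langle\nabla U(x),v\rangle_+\big[f\big(x,v-2\langle v,n(x)\rangle n(x)\big)-f(x,v)\big]+\lref(x)\,[\Pi f-f].
\end{equation}
The three terms describe free motion, bounces and refreshments. The speed is one and the event rates will be locally bounded, so there is no explosion.

\subsection{Tame functions}\label{sec:tame}
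An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, called \emph{definable}. It contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections, and its subsets of $\R$ are finite unions of points and intervals. We call a function \emph{tame} if its graph is definable in some o-minimal structure. By \cite{Sp} we may, and do, assume that $\exp$ is definable in the same structure.

There is a single such structure containing $\exp$, $\log$, the Gaussian distribution function and the Gamma function on $(0,\infty)$; see \cite{Wi,Sp,vdDS}. Hence any finite expression in these functions, algebraic operations and case distinctions is tame. We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable sets are definable. In particular, so are derivatives of definable functions and tangent bundles of definable manifolds.
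\item[(O2)] A definable function of $t\in(t_0,\infty)$ is $C^1$ and monotone for large $t$.
\item[(O3)] A definable family of non-empty sets has a definable selection.
\item[(O4)] The boundary of a definable subset of $\R^d$ is a finite disjoint union of definable $C^1$ submanifolds of dimension less than $d$.
\end{itemize}

\section{Main results}\label{sec:main}

The following conditions are in force throughout.

\begin{assumption*}
The potential $U$ is continuously differentiable and bounded below, and $\re^{-U}$ is integrable. The refreshment rate $\lref(\cdot)$ is measurable, with $0<\inf\lref\leq\sup\lref<\infty$.
\end{assumption*}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
If $U$ is tame, the following are equivalent.
\begin{itemize}
\item[\textsc{(a)}] $\int\re^{\delta|x|}\bar\pi(\mathrm{d}x)<\infty$ for some $\delta>0$.
\item[\textsc{(b)}] \textsf{BPS} is $L^2$-exponentially ergodic.
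\item[\textsc{(c)}] \textsf{BPS} is geometrically ergodic.
\item[\textsc{(d)}] $\|P^t(z,\cdot)-\pi\|_{\mathrm{TV}}$ decays exponentially for at least one $z\in\ZZ$.
\end{itemize}
\end{theorem}

\begin{example}
\emph{Bayesian posteriors.} Take a Gaussian prior and any positive, bounded, tame $C^1$ likelihood. Then \textsc{(a)} holds, and there is nothing more to check. This covers logistic, probit and Poisson mixed models with linear predictors $\langle c_i,\beta\rangle+\re^{s}u_{j(i)}$ and parameter $(\beta,s,u)$. It also covers classification networks of any depth with sigmoid, $\tanh$ or softplus activations.
\end{example}

\begin{example}
\emph{Ridges and funnels.} The theorem applies to $U(x)=x_1^2+x_2^2+x_1^2x_2^2$, for which random walk Metropolis is not geometrically ergodic \cite{JH}. It also applies to $U(x)=x_2^2\exp(2x_1^2)$. Here $U$ and $\nabla U$ vanish along a whole axis, and the particle is driven back only by the narrowing of the funnel.
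\end{example}

\begin{remark}
Condition \textsc{(a)} is also necessary for geometric ergodicity of random walk Metropolis \cite{JT}, and for a Poincar\'e inequality. On tame targets, \textsf{BPS} is therefore geometrically ergodic whenever random walk Metropolis is, and whenever the Langevin diffusion has a spectral gap.
\end{remark}

\begin{remark}
The theorem is qualitative, in that the rate is not explicit. Moreover, we obtain \eqref{eq:geo} with a $\pi$-integrable $V$ which we do not show to be finite at every point. Under their curvature conditions, \cite{DBD,DGM} give an explicit $V$ which is finite everywhere.
\end{remark}

\subsection{Escape fields}
We call a bounded $C^1$ map $F:\R^d\to\R^d$ an \emph{escape field} for $U$ if
\begin{equation}\label{eq:escape}
\varlimsup_{|x|\to\infty}\st F\leq0,\qquad
\varliminf_{|x|\to\infty}\langle F,\nabla U\rangle\geq0,\qquad
\varliminf_{|x|\to\infty}\big\{\langle F,\nabla U\rangle-\dv F\big\}>0 .
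\end{equation}
The implication \textsc{(a)}$\Rightarrow$\textsc{(b)} is the combination of the next two results.

\begin{theorem}\label{thm:criterion}
If $U$ has an escape field, then \textsf{BPS} is $L^2$-exponentially ergodic.
\end{theorem}

\begin{theorem}\label{thm:field}
If $U$ is tame and $\bar\pi$ has an exponential moment, then $U$ has an escape field.
\end{theorem}

Theorem~\ref{thm:criterion} does not require tameness. For instance, $x/(1+|x|^2)^{1/2}$ is an escape field as soon as $\varliminf\langle x,\nabla U(x)\rangle/|x|>0$. In general, however, the one-sided form of \eqref{eq:escape} is essential.

\begin{example}\label{ex:nolip}
The potential
\[
U(x)=(1+x_1^2)^{1/2}+(1+x_1^2)x_2^2+\exp\big(-x_2^2\re^{2x_1^2}\big)
\]
satisfies the hypotheses of Theorem~\ref{thm:field}, but has no Lipschitz escape field. Suppose that $F$ were one. At the points $(t,\pm\re^{-t^2})$ we have $\partial_1U=-4t/\re+O(1)$, while $\partial_2U$ takes opposite values of order $\re^{t^2}$. Adding the second condition of \eqref{eq:escape} at these two points gives $F_1(t,0)\leq C/t$ for large $t$, and hence $F_1(t,x_2)\leq C(1/t+|x_2|)$. By the divergence theorem,
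\[
\int_{x_1>t}\big\{\langle F,\nabla U\rangle-\dv F\big\}\re^{-U}\rd x=\int F_1(t,x_2)\re^{-U(t,x_2)}\rd x_2\leq C\re^{-t}/t^2 .
\]
The third condition bounds the left side below by a positive multiple of $\re^{-t}/t$, a contradiction.
\end{example}

\subsection{Thick-tailed targets}
When \textsc{(a)} fails one can change variables, as in \cite{JG,DBD}. Let $h(y):=\sinh(|y|)\,y/|y|$, run \textsf{BPS} $(Y_t,V_t)$ with the potential $U_h:=U\circ h-\log\det\nabla h$, and set $X_t:=h(Y_t)$. For tame targets, the conditions of \cite[Theorem~3.3]{DBD} on the gradient and the Hessian can be dropped.

\begin{corollary}\label{cor:thick}
Let $U$ be tame and $\sup_x(1+|x|)^d\bar\pi(x)<\infty$. Then $(h(Y_t),V_t)$ is $\pi$-invariant. It is geometrically ergodic, or equivalently $L^2$-exponentially ergodic, if and only if $\int|x|^\delta\bar\pi(\mathrm{d}x)<\infty$ for some $\delta>0$.
\end{corollary}

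\subsection{A Central Limit Theorem}

\begin{corollary}\label{cor:clt}
Let $U$ be tame and let $\bar\pi$ have an exponential moment. For every $g\in L^2(\pi)$ with $\pi(g)=0$, and every initial law absolutely continuous with respect to $\pi$,
\[
\frac1{\sqrt T}\int_0^Tg(Z_t)\rd t\Rightarrow\mathcal N(0,\sigma_g^2),\qquad\sigma_g^2:=2\int_0^\infty\pi(gP^tg)\rd t\leq C\|g\|_2^2,
\]
where $C$ does not depend on $g$.
\end{corollary}

\section{Auxiliary results}\label{sec:aux}

\subsection{Invariance and minorisation}
We first check invariance, since we do not assume that $|\nabla U|$ is $\bar\pi$-integrable.

\begin{lemma}\label{lem:energy}
\textsf{BPS} is $\pi$-invariant, and for $f\in L^2(\pi)$ and $T>0$,
\[
2\inf\lref\int_0^T\|(I-\Pi)P^tf\|_2^2\rd t\leq\|f\|_2^2-\|P^Tf\|_2^2 .
\]
\end{lemma}

\begin{proof}
Consider first the process without refreshment. Fix $0<t_1<\dots<t_k<t$, and let $(x_s,v_s)$ be the path from $(x_0,v_0)$ which bounces exactly at these times. The map $(x_0,v_0)\mapsto(x_t,v_t)$ is a composition of shears and velocity reflections, so it preserves $\mathrm{d}x\,\psi(\mathrm{d}v)$. The probability density of this sequence of bounce times is
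\[
w=\prod_i\langle\nabla U(x_{t_i}),v_{t_i-}\rangle_+\exp\Big\{-\int_0^t\langle\nabla U(x_s),v_s\rangle_+\rd s\Big\}.
\]
Let $\tilde w$ be the same quantity for the reversed path, which starts at $(x_t,-v_t)$. The two products agree, and the two integrals differ by $U(x_t)-U(x_0)$. Thus $\re^{-U(x_0)}w=\re^{-U(x_t)}\tilde w$. For fixed $(x_t,v_t)$, integrating $\tilde w$ over the times and summing over $k$ gives one. Hence $\pi$ is invariant.

The semigroup without refreshment is therefore a contraction semigroup on $L^2(\pi)$. It is strongly continuous, as one sees on bounded continuous functions. By Duhamel's formula, refreshment adds to its generator the bounded self-adjoint operator $-\lref(I-\Pi)$, which annihilates constants. So $\pi$ remains invariant, and $\frac{\mathrm d}{\mathrm dt}\|P^tf\|_2^2\leq-2\inf\lref\,\|(I-\Pi)P^tf\|_2^2$ for $f$ in the domain of the generator. The general case follows by density.
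\end{proof}

The next statement is \cite[Lemma~2]{DBD}. Its proof considers paths with two refreshments and no bounce, and uses only that $\inf\lref>0$ and that the event rate is locally bounded.

\begin{lemma}\label{lem:small}
For $S>0$ let $\mathcal C_S:=\{|x|<S/6\}\times\mathbb{S}^{d-1}$. There is $\gamma_S>0$ such that $P^S(z,\cdot)\geq\gamma_S\,\pi(\cdot\cap\mathcal C_S)$ for all $z\in\mathcal C_S$.
\end{lemma}

\subsection{A finiteness principle for one-sided Lipschitz selections}
Put $\ell(u):=1+|\log u|$. We use without comment that $\ell(uu')$ is at most $\ell(u)+\ell(u')$ and at most $\ell(u)\ell(u')$, and that $u^\epsilon\ell(u)^k$ is bounded for bounded $u$ when $\epsilon,k>0$.

Fix a non-empty set $D\subset\R^d$ of diameter at most $L$, closed convex sets $K(x)\subset\R^d$ for $x\in D$, and numbers $M,\sigma>0$, $m\in\R$. No regularity of $x\mapsto K(x)$ is assumed. We call $x\in D$ \emph{flat} if $K(x)$ has empty interior.

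A \emph{ball} is a pair $B=(x,r)\in D\times(0,L]$. A \emph{jet} at $B$ is a pair $(\xi,a)\in K(x)\times\R$. It represents the field $y\mapsto\xi-a(y-x)$, which contracts at rate $a$, observed at scale $r$. A \emph{thread from} $z\in\R^d$ on a finite family of balls assigns a jet to each ball, subject to the following conditions. For any balls $(x,r),(x',r')$ of the family, with jets $(\xi,a),(\xi',a')$, and with $\hat r:=r+r'+|x-x'|$,
\begin{gather}
|\xi-z|\leq ML,\qquad -M\leq a\leq M\ell(L/r)^2,\tag{T1}\label{T1}\\
|\xi'-\xi+a(x'-x)|\leq M\hat r\,\ell(\hat r/r)^2,\qquad a-a'\leq M\ell(\hat r/r)^2,\tag{T2}\label{T2}\\
a\geq m\quad\text{if }r\leq\sigma.\tag{T3}\label{T3}
\end{gather}

\begin{theorem}\label{thm:selection}
There are $N$ and $C$, depending only on $d$, with the following property. Suppose that every family of at most $N$ balls carries a thread from $0$. Then for every $\rho>0$ there is a smooth $G:\R^d\to\R^d$ such that, for all $y\in D$,
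\begin{equation}\label{eq:concl}
\begin{gathered}
\dist(G(y),K(y))\leq\rho,\qquad|G(y)|\leq CML,\qquad\st G(y)\leq CM,\\
\dv G(y)\leq CM-m/2\quad\text{if $y$ is within $\sigma/2$ of a flat point.}
\end{gathered}
\end{equation}
\end{theorem}

We borrow from \cite{FIL,FS} the scheme of Helly's theorem, a stopping scale and an induction on the number of directions in which the values are free. The new difficulty is that the rates $a$ are unbounded. We choose them so that neighbouring rates differ by $O(\sqrt a)$, we contract only in the directions which are not free, and we keep the patching errors bounded in the free directions. The remaining errors are then absorbed by the inequality $-au^2+C\sqrt a\,u\leq C^2/4$.

\begin{proof}
We prove the following statement by downward induction on $s\in\{0,\dots,d\}$. The theorem is the case $s=0$.

\smallskip
$(\mathrm S_s)$ \textit{There are $N_s$ and $C$, depending only on $d$, such that \eqref{eq:concl} can be achieved whenever, for some $s$-dimensional subspace $W$, every family of at most $N_s$ balls carries a thread from each $z\in W$ with $|z|\leq2dML$.}
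\smallskip

Dividing positions by $L$, values by $ML$ and rates by $M$, we take $L=M=1$. Let $\Delta\subset W$ be a regular simplex centred at $0$, with inradius one and vertices $e_0,\dots,e_s$; if $s=0$ then $\Delta=\{0\}$. We have $|e_i|\leq d$. Comparing support functions shows that
\begin{equation}\label{eq:simplex}
\text{a simplex in $W$ with vertices within distance one of $2e_0,\dots,2e_s$ contains $\Delta$.}
\end{equation}
If $s=d$, threads from the points $2e_i$ on the single ball $(y,1)$ show that $K(y)\supset\Delta$. There is then no flat point, and $G=0$ will do.

Now let $s<d$ and assume $(\mathrm S_{s+1})$. Constants $C$ depend only on $d$. We shall fix a large $\Lambda$ in Step~3 and then a small $r_0\leq1/2$ in Steps~3 and~5, both depending only on $d$. The constants do not involve $\Lambda$ before Step~4, or $r_0$ before Step~6.

\step{Step 1: extendable jets.}
Unless stated otherwise, a thread now means a thread from some $z\in W$ with $|z|\leq2d$. The threads on a given family form a compact convex set. Let $\Gamma_k(B)$ be the set of jets at $B$ which extend to a thread on $\FF\cup\{B\}$ for every family $\FF$ of at most $k$ balls. It is compact and convex, and decreases with $k$. Put
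\[
k_0:=N_{s+1},\qquad k_1:=1+(d+2)k_0,\qquad N_s:=2+(2d+3)k_1 .
\]
For any balls $B,B'$ we have:
\begin{itemize}
\item[(H1)] for $z\in W$, $|z|\leq2d$, some thread from $z$ on $\{B,B'\}$ has its jets in $\Gamma_{k_1}(B)$ and $\Gamma_{k_1}(B')$;
\item[(H2)] each jet in $\Gamma_{k_1}(B)$ extends to a thread on $\{B,B'\}$ whose jet at $B'$ is in $\Gamma_{k_0}(B')$.
\end{itemize}
For (H1), associate with each family $\FF$ of at most $k_1$ balls the set of restrictions to $\{B,B'\}$ of threads from $z$ on $\FF\cup\{B,B'\}$. Any $2d+3$ of these compact convex subsets of $\R^{2d+2}$ meet, so by Helly's theorem they all do. The same argument in $\R^{d+1}$ gives (H2).

\step{Step 2: a plane of jets at each ball.}
For distinct balls put $\dd(B,B'):=\log(\hat r^2/rr')\geq\log4$, and put $\dd(B,B):=0$. This is a metric, because
\[
(r+r''+|x-x''|)\,r'\leq(r+r'+|x-x'|)(r'+r''+|x'-x''|).
\]
Fix a vertex $e_i$ and consider the compact intervals
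\[
I(B):=\big\{\sqrt{2+a}:(\xi,a)\in\Gamma_{k_1}(B),\ \pr_W\xi=e_i\big\},
\]
where $\pr_W$ is the orthogonal projection. We claim that they are non-empty and that $\dist(I(B),I(B'))\leq C\dd(B,B')$.

Apply (H1) with $z=2e_j$, $0\leq j\leq s$, to get jets $(\xi_j,a_j)$ at $B$ and $(\xi_j',a_j')$ at $B'$. By \eqref{eq:simplex} there are convex weights with $e_i=\sum\beta_j\pr_W\xi_j=\sum\beta_j'\pr_W\xi_j'$. Both simplices contain $\Delta$, so $|\beta-\beta'|\leq C\max_j|\xi_j-\xi_j'|$. With $\bar\ell:=\max\{\ell(\hat r/r),\ell(\hat r)\}$, conditions \eqref{T1} and \eqref{T2} give $|a_j|\leq4\bar\ell^2$ and $|\beta-\beta'|\leq C\min\{1,\hat r\bar\ell^2\}$. Since $\hat r\ell(\hat r)^4\leq C$,
\[
\sum\beta_ja_j-\sum\beta_j'a_j'=\sum\beta_j'(a_j-a_j')+\sum(\beta_j-\beta_j')a_j\leq C\ell(\hat r/r)^2\leq C\dd(B,B')^2
\]
for $B\neq B'$. By symmetry this bounds the absolute value, and taking square roots proves the claim.

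It follows that $B\mapsto\sup_{B'}\{\min I(B')-C\dd(B,B')\}$ takes its values in $I(B)$ and is $C$-Lipschitz for $\dd$. Choose a corresponding jet $J_B(e_i)\in\Gamma_{k_1}(B)$. Do this for each $i$, and extend to an affine map $J_B(z)=(\xi_B(z),a_B(z))$ on $W$. Then $\pr_W\xi_B(z)=z$, and $J_B(z)\in\Gamma_{k_1}(B)$ for $z\in\Delta$. With $\alpha_B:=\max_i\sqrt{2+a_B(e_i)}$ we have
\begin{gather}
1\leq\alpha_B\leq2\ell(r),\qquad|\alpha_B-\alpha_{B'}|\leq C\dd(B,B'),\label{eq:alpha}\\
|a_B(z)-a_{B'}(z)|\leq C\alpha_B\dd(B,B')^2\quad\text{for }|z|\leq2d+1,\label{eq:adiff}\\
a_B(z)\geq\alpha_B^2/(2d)-2\quad\text{for }z\in\tfrac12\Delta.\label{eq:alow}
\end{gather}
The last bound holds because barycentric coordinates are at least $1/(2d)$ on $\frac12\Delta$. Also $|a_B|\leq\alpha_B^2$ on $\Delta$, so $a_B$ has slope at most $\alpha_B^2$.

Let $H_B:=\xi_B(W)$. By \eqref{T1}, $|\xi_B(z)-z|\leq1$ on $\Delta$, so the plane $H_B$ is a graph of slope at most one over $W$. Write $\pr_B$ for the orthogonal projection onto $H_B$, $T_B$ for its linear part, and $T_B^\perp:=I-T_B$. For $z\in\frac12\Delta$ define the affine field
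\[
A_{B,z}(y):=\xi_B(z)-a_B(z)\,T_B^\perp(y-x).
\]

\step{Step 3: loose balls.}
Call $B=(x,r)$ \emph{loose} if there is a jet $J^\circ=(\xi^\circ,a^\circ)\in\Gamma_{k_0}(B)$ such that, with $z^\circ:=\pr_W\xi^\circ$,
\begin{equation}\label{eq:loose}
(\eta,b):=J^\circ-J_B(z^\circ)\quad\text{satisfies}\quad|\eta|\geq\Lambda r(1+|b|).
\end{equation}
Otherwise call it \emph{tight}. Note that $\eta\perp W$ and $|z^\circ|\leq2d+1$.

Let $B$ be loose with $r\leq r_0$. Let $\bar z\in\frac12\Delta$, $\bar a:=a_B(\bar z)$, $A:=A_{B,\bar z}$ and $D':=\{y\in D:|y-x|\leq r\}$. We claim that there is a smooth $G'$ such that, on $D'$,
\begin{equation}\label{eq:local}
\begin{gathered}
\dist(A+G',K)\leq\rho,\qquad|G'|\leq Cr,\qquad\st G'\leq C,\\
\dv G'\leq C-(m-\bar a)/2\quad\text{within $\sigma/2$ of any flat point of $D'$.}
\end{gathered}
\end{equation}
It suffices to verify the hypothesis of $(\mathrm S_{s+1})$ on $D'$, with a constant $M'=M'(d)$ specified below, with $L':=2r$, $m':=m-\bar a-1$ and the same $\sigma$, and with
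\[
W':=\operatorname{range}T_B+\R\eta,\qquad K'(y):=K(y)-A(y)-u_0,\qquad u_0:=8dM'r\,\eta/|\eta|.
\]
Adding $u_0$ to the resulting field then gives $G'$.

So fix $u\in W'$ with $|u|\leq4dM'r$. For $y\in\R^d$, $|y-x|\leq r$, write
\begin{equation}\label{eq:q}
\xi_B(\bar z)+u_0+u+\bar a\,T_B(y-x)=\xi_B(z(y))+t\eta ,
\end{equation}
where $z(\cdot)$ is affine and $t$ does not depend on $y$. As $H_B$ has slope at most one, $0\leq t|\eta|\leq16dM'r$. Thus
\[
0\leq t(1+|b|)\leq16dM'/\Lambda,\qquad|z(y)-\bar z|\leq(4dM'+\alpha_B^2)r .
\]
Consider
\[
J_B(z(y))+t(\eta,b)=(1-t)J_B\Big(\frac{z(y)-tz^\circ}{1-t}\Big)+tJ^\circ .
\]
Given $M'$, we can take $\Lambda$ so large and $r_0$ so small that $t<1$, the argument of $J_B$ on the right lies in $\Delta$, and the last component $\tilde a(y)$ of this expression satisfies $|\tilde a(y)-\bar a|\leq1$. The expression is then a convex combination $\sum_i\beta_i(y)(\xi^i,a^i)$ of the jets $J_B(e_0),\dots,J_B(e_s),J^\circ$, all of which lie in $\Gamma_{k_0}(B)$. The functions $\beta_i$ and $\tilde a-\bar a$ are affine and bounded by one on $\{|y-x|\leq r\}$, so they are $(1/r)$-Lipschitz.

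Let $\FF$ be a family of at most $k_0$ balls with centres in $D'$ and radii at most $2r$. Extend each $(\xi^i,a^i)$ to a thread on $\FF\cup\{B\}$, with jets $(\xi^i_Q,a^i_Q)$. For $Q=(y,\tau)\in\FF$ put
\[
\varepsilon^i_Q:=\xi^i_Q-\xi^i+a^i(y-x),\qquad b^i_Q:=a^i_Q-a^i .
\]
The pairs $(\varepsilon^i_Q,b^i_Q)$ still satisfy \eqref{T2}. Applying \eqref{T2} to $B$ and $Q$, in both orders, gives $|\varepsilon^i_Q|\leq Cr$ and $-C\leq b^i_Q\leq C\ell(2r/\tau)^2$. Define
\[
\xi_Q:=\sum_i\beta_i(y)\xi^i_Q-A(y)-u_0\in K'(y),\qquad a_Q:=\sum_i\beta_i(y)b^i_Q .
\]
By \eqref{eq:q},
\[
\xi_Q=u+g(y)+\sum_i\beta_i(y)\varepsilon^i_Q,\qquad g(y):=(\bar a-\tilde a(y))(y-x),
\]
and $g$ is $2$-Lipschitz and bounded by $r$. Hence $|\xi_Q-u|\leq Cr$ and $-C\leq a_Q\leq C\ell(2r/\tau)^2$. If $\tau\leq\sigma$, then $a_Q\geq m-\tilde a(y)\geq m'$. For a second ball $Q'=(y',\tau')\in\FF$, with $\hat\tau:=\tau+\tau'+|y-y'|\leq6r$,
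\begin{align*}
|\xi_{Q'}-\xi_Q+a_Q(y'-y)|&\leq|g(y')-g(y)|+\hat\tau\ell(\hat\tau/\tau)^2+\sum_i|\beta_i(y')-\beta_i(y)|\,|\varepsilon^i_{Q'}|\leq C\hat\tau\ell(\hat\tau/\tau)^2,\\
a_Q-a_{Q'}&=\sum_i\beta_i(y')(b^i_Q-b^i_{Q'})+\sum_i(\beta_i(y)-\beta_i(y'))b^i_Q\\
&\leq\ell(\hat\tau/\tau)^2+C(\hat\tau/r)\ell(2r/\tau)^2\leq C\ell(\hat\tau/\tau)^2 .
\end{align*}
These constants do not depend on $M'$, $\Lambda$ or $r_0$. Let $M'$ be the largest of them. Then $(\xi_Q,a_Q)_{Q\in\FF}$ is a thread from $u$ for the new data, and \eqref{eq:local} follows. We now fix $\Lambda$.

\step{Step 4: rigidity near tight balls.}
Put $\varrho_*(y):=\inf\{r_*+|y-x_*|:(x_*,r_*)\text{ is tight}\}$, with $\inf\emptyset=\infty$. Call $B=(x,r)$ and $B'=(x',r')$ \emph{linked} if $r/100\leq r'\leq100r$, $|x-x'|\leq100r$ and $\varrho_*(x)\leq100r$. For such a pair, choose a tight ball $B_*=(x_*,r_*)$ with $r_*+|x-x_*|\leq101r$. We first show that
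\begin{equation}\label{eq:rigid}
\dist\big(\xi_B(z)-a_B(z)(x_*-x),\,H_{B_*}\big)\leq C\alpha_Br,\qquad z\in\Delta .
\end{equation}
Use (H2) to extend $J_B(z)$ by a jet $(\xi_*,a_*)\in\Gamma_{k_0}(B_*)$, and let $z_*:=\pr_W\xi_*$. By \eqref{T2},
\[
|\xi_*-\xi_B(z)+a_B(z)(x_*-x)|\leq Cr,\qquad|a_*-a_B(z)|\leq C\ell(r/r_*)^2 .
\]
So $|z_*-z|\leq C\alpha_B^2r$ and $|a_B(z_*)-a_B(z)|\leq C\alpha_B^4r\leq C$. With \eqref{eq:adiff} this gives $|a_*-a_{B_*}(z_*)|\leq C\alpha_B\ell(r/r_*)^2$. Since \eqref{eq:loose} fails at $B_*$,
\[
|\xi_*-\xi_{B_*}(z_*)|\leq C\alpha_B\,r_*\ell(r/r_*)^2\leq C\alpha_Br,
\]
which proves \eqref{eq:rigid}. The same estimate holds for $B'$, with the same $B_*$.

By \eqref{eq:rigid} and \eqref{eq:alpha}, the affine maps $\xi_B,\xi_{B'},\xi_{B_*}$ differ by at most $C\alpha_B^2r\leq Cr^{3/4}$ on $\Delta$. Therefore
\begin{equation}\label{eq:planes}
|\pr_Bp-\pr_{B'}p|\leq Cr^{3/4}(1+|p|),\qquad\|T_B-T_{B'}\|+\|T_B-T_{B_*}\|\leq Cr^{3/4}.
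\end{equation}

Next let $z,z'\in\frac12\Delta$, $(p,a):=J_B(z)$ and $(p',a'):=J_{B'}(z')$, and suppose that
\begin{equation}\label{eq:base}
|p-p'|\leq C_1r^{3/4},\qquad|T_B(p-p')|\leq C_1r .
\end{equation}
We claim that for $|y-x|\leq r$, with $C$ depending also on $C_1$,
\begin{equation}\label{eq:match}
|T_B(A_{B,z}-A_{B',z'})(y)|\leq Cr,\qquad|T_B^\perp(A_{B,z}-A_{B',z'})(y)|\leq C\alpha_Br .
\end{equation}
Indeed, $|a-a'|\leq C\alpha_B$ by \eqref{eq:adiff} and the slope bound for $a_B$. The vector
\[
w:=p-a(x_*-x)-p'+a'(x_*-x')
\]
satisfies $|w|\leq Cr^{3/4}$ and, by \eqref{eq:rigid}, $|T_{B_*}^\perp w|\leq C\alpha_Br$. Hence $|T_B^\perp w|\leq C\alpha_Br$. Replacing $T_{B'}^\perp$ by $T_B^\perp$ in $A_{B',z'}(y)$ costs at most $C\alpha_B^2r^{7/4}\leq Cr$, so
\[
(A_{B,z}-A_{B',z'})(y)=T_B(p-p')+T_B^\perp\big[w-(a-a')(y-x_*)\big]+O(r).
\]
This proves \eqref{eq:match}.

\step{Step 5: base points.}
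We arrange \eqref{eq:base} by projecting successively from one scale to the next. Let $r_j:=2^{-j}r_0$. For each $j$ take a partition of unity $\{\phi_{j,x}\}$ on $D$, indexed by a maximal $r_j/2$-separated subset of $D$, such that $\phi_{j,x}(y)=0$ for $|y-x|\geq r_j$ and $\sum_x|\phi_{j,x}(y)-\phi_{j,x}(y')|\leq C|y-y'|/r_j$. Define
\[
p_0(y):=\sum_x\phi_{0,x}(y)\,\xi_{(x,r_0)}(0),\qquad p_j(y):=\sum_x\phi_{j,x}(y)\pr_{(x,r_j)}p_{j-1}(y).
\]
Then $|p_0|\leq1$ and $\pr_Wp_0=0$.

Suppose that $\varrho_*(y)\leq r_n$, and write $T_j:=T_{(y,r_j)}$. For $j\leq n$, all pairs of balls compared below are linked. By \eqref{eq:planes},
\begin{equation}\label{eq:near}
\dist(p_j(y),H_{(y,r_j)})\leq Cr_j^{3/4}
\end{equation}
for $j=0$, and also for $1\leq j\leq n$ provided that $|p_{j-1}(y)|\leq2$. As long as the iterates have norm at most two, \eqref{eq:planes} and \eqref{eq:near} show that for $|x-y|\leq2r_j$ the vector $w_{j,x}(y):=\pr_{(x,r_j)}p_{j-1}(y)-p_{j-1}(y)$ has norm at most $Cr_j^{3/4}$. It is normal to $H_{(x,r_j)}$, so $|T_jw_{j,x}(y)|\leq Cr_j^{3/2}$. Thus
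\begin{equation}\label{eq:increment}
|p_j(y)-p_{j-1}(y)|\leq Cr_j^{3/4},\qquad|T_j(p_j(y)-p_{j-1}(y))|\leq Cr_j^{3/2}.
\end{equation}
We now fix $r_0$ so small that, in addition to the requirement of Step~3, $C\sum_{j\geq0}r_j^{3/4}\leq1/4$ for the constants in \eqref{eq:near} and \eqref{eq:increment}. By induction, these estimates then hold for all $j\leq n$, and $|p_n(y)-p_0(y)|\leq1/4$.

Suppose also that $\varrho_*(y')\leq r_n$ and $|y-y'|\leq r_n$. The difference $\delta_j:=p_j(y)-p_j(y')$ satisfies $|\delta_0|\leq Cr_0^{-1/4}|y-y'|$ and
\[
\delta_j=\sum_x\phi_{j,x}(y)\,T_{(x,r_j)}\delta_{j-1}+\sum_x\big(\phi_{j,x}(y)-\phi_{j,x}(y')\big)w_{j,x}(y').
\]
Hence $|\delta_j|\leq|\delta_{j-1}|+Cr_j^{-1/4}|y-y'|$, and so $|\delta_j|\leq Cr_j^{-1/4}|y-y'|$. Using \eqref{eq:planes} again,
\[
|T_j\delta_j|\leq|T_{j-1}\delta_{j-1}|+Cr_j^{3/4}|\delta_{j-1}|+Cr_j^{1/2}|y-y'|\leq|T_{j-1}\delta_{j-1}|+Cr_j^{1/2}|y-y'| .
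\]
These errors are summable. We conclude that
\begin{equation}\label{eq:horizontal}
|p_n(y)-p_n(y')|\leq Cr_n^{3/4},\qquad|T_n(p_n(y)-p_n(y'))|\leq Cr_0^{-1/4}r_n .
\end{equation}

\step{Step 6: patching.}
Take a small $\rho_0\in(0,\min\{r_0,\sigma\})$. The function $\varrho:=\min\{r_0,\max\{\rho_0,\varrho_*\}\}$ is $1$-Lipschitz. The usual Whitney construction gives finitely many balls $B_\nu=(x_\nu,\tau_\nu)$ with $\tau_\nu=\varrho(x_\nu)/2$, and smooth functions $\theta_\nu\geq0$ supported in $\{|y-x_\nu|\leq\tau_\nu/2\}$. These sum to one near $D$ and satisfy $|\nabla\theta_\nu|\leq C/\tau_\nu$ on $D$, and at most $C$ of their supports contain any given point. If two supports meet, then $3/5\leq\tau_\mu/\tau_\nu\leq5/3$.

If $\varrho(x_\nu)=r_0$, put $z_\nu:=0$. Otherwise $\varrho_*(x_\nu)\leq\varrho(x_\nu)$. In that case let $n_\nu$ be the largest $n$ with $r_n\geq\varrho(x_\nu)$, and define $z_\nu$ by $\xi_{B_\nu}(z_\nu)=\pr_{B_\nu}p_{n_\nu}(x_\nu)$. By Step~5, $|z_\nu|\leq1/4+Cr_0^{3/4}$ with $C$ independent of $r_0$. We may suppose that $r_0$ was chosen to make this at most $1/2$, so that $z_\nu\in\frac12\Delta$. Write $A_\nu:=A_{B_\nu,z_\nu}$ and $a_\nu:=a_{B_\nu}(z_\nu)$.

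Whenever the supports of $\theta_\mu$ and $\theta_\nu$ meet, the pair $A_\mu,A_\nu$ satisfies \eqref{eq:match}, and $\|T_{B_\mu}-T_{B_\nu}\|\leq C\tau_\mu^{3/4}$. If $\varrho=r_0$ at one of the two centres this is trivial, since constants may now depend on $r_0$. Otherwise the balls are linked and $|n_\mu-n_\nu|\leq1$. Then \eqref{eq:base} follows from \eqref{eq:horizontal} with $n=\min\{n_\mu,n_\nu\}$ and from \eqref{eq:increment}, because the final projections $\pr_{B_\mu},\pr_{B_\nu}$ obey the same bounds as the steps in \eqref{eq:increment}.

If $\varrho(x_\nu)>\rho_0$, then $\tau_\nu<\varrho_*(x_\nu)$, so $B_\nu$ is loose. Let $G_\nu$ be the field given by \eqref{eq:local} with $\bar z=z_\nu$. If $\varrho(x_\nu)=\rho_0$, put $G_\nu:=0$. In the latter case, for $y\in D$ with $|y-x_\nu|\leq\tau_\nu$, extending $J_{B_\nu}(z_\nu)$ to the ball $(y,\tau_\nu)$ shows that $\dist(A_\nu(y),K(y))\leq C\rho_0^{3/4}$. This is at most $\rho$ for small $\rho_0$. Define
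\[
G:=\sum_\nu\theta_\nu\,(A_\nu+G_\nu).
\]
On $D$ we have $|G|\leq C$ and, by convexity, $\dist(G,K)\leq\rho$.

Fix $y\in D$, and consider only those $\nu$ with $y\in\operatorname{supp}\theta_\nu$. Let $\mu$ be one of them, and write $T:=T_{B_\mu}$, $\alpha:=\alpha_{B_\mu}$. At $y$,
\[
\nabla G=\sum_\nu\theta_\nu\big(-a_\nu T_{B_\nu}^\perp+\nabla G_\nu\big)+E,\qquad E:=\sum_\nu(A_\nu+G_\nu-A_\mu)\,\nabla\theta_\nu^{\mathsf T}.
\]
By \eqref{eq:match} and \eqref{eq:local}, $\|TE\|\leq C$ and $\|T^\perp E\|\leq C\alpha$. By \eqref{eq:alpha} and \eqref{eq:alow}, $a_\nu\geq\alpha^2/C-2$ and $\|a_\nu(T_{B_\nu}-T)\|\leq C$. So for every unit vector $v$,
\[
\langle v,\nabla G\,v\rangle\leq-\alpha^2|T^\perp v|^2/C+C\alpha|T^\perp v|+C\leq C .
\]

Finally, suppose that $y$ is within $\sigma/2$ of a flat point. Since $s<d$ and $a_\nu\geq-1$, we have $\dv A_\nu\leq d-a_\nu$. If $\tau_\nu\leq\sigma$, then $a_\nu\geq m$ by \eqref{T3}, and $\dv G_\nu\leq C$. If $\tau_\nu>\sigma$, then the flat point is within $\tau_\nu$ of $x_\nu$, and the last bound of \eqref{eq:local} applies. In both cases $\dv(A_\nu+G_\nu)\leq C-(m+a_\nu)/2$. As $\tr E\leq C\alpha\leq C+a_\nu/2$ for each $\nu$, we obtain $\dv G(y)\leq C-m/2$. This proves $(\mathrm S_s)$.
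\end{proof}

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:field}}
We start with a standard property of definable germs.

\begin{lemma}\label{lem:hardy}
Let $f$ be definable on a half-line. If $f$ is bounded, then $tf'(t)\to0$ as $t\to\infty$. If $f\geq0$, then
\[
-o(1)\leq tf'(t)\leq o(1)\,(1+f(t))^2 .
\]
\end{lemma}

\begin{proof}
By (O2), $tf'(t)$ has a limit in $[-\infty,\infty]$, and a non-zero limit makes $f$ unbounded. Now let $f\geq0$. The first assertion applied to $1/(1+f)$ gives the upper bound. The lower bound holds because $f$ is eventually either bounded or increasing.
\end{proof}

Adding a constant, we assume that $U\geq0$. Choose $c>0$ with $\int\re^{2c|x|}\bar\pi(\mathrm{d}x)<\infty$, and let
\[
\Omega:=\{x:U(x)<c|x|\}.
\]
Outside $\Omega$ the field will raise the potential, and inside $\Omega$ it will contract volume. Since $\int_\Omega\re^{c|x|}\rd x<\infty$, a Euclidean ball of radius $r\leq1$ about $x$ can lie in $\Omega$ only if $r^d\leq C\re^{-c|x|}$. Thus
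\begin{equation}\label{eq:thin}
\dist(x,\partial\Omega)\leq C\re^{-c|x|/d}\qquad\text{for $x\in\Omega$ with $|x|$ large.}
\end{equation}
Decompose $\partial\Omega$ as in (O4). For $x\in\partial\Omega$ let $\mathcal T_x$ be the tangent space at $x$ of the piece containing $x$, and let $\mathcal T_x:=\R^d$ otherwise. With $\gamma:=c/(2d)$ and $t\geq1$, we shall apply Theorem~\ref{thm:selection} to
\begin{gather*}
D_t:=\{t\leq|x|\leq8t\},\qquad L:=16t,\qquad M:=2,\qquad\sigma:=\re^{-\gamma t},\qquad m:=\gamma t/2,\\
K_t(x):=\big\{\xi\in\mathcal T_x:\langle\xi,\nabla U(x)\rangle\geq ct\,\mathbf 1\{x\notin\Omega\}-1\big\}.
\end{gather*}
Every point of $\partial\Omega\cap D_t$ is flat.

\begin{lemma}\label{lem:threads}
For each $N$ and all sufficiently large $t$, every family of at most $N$ balls carries a thread from $0$ for these data.
\end{lemma}

\begin{proof}
By (O1), the set of $t$ for which the assertion fails is definable. Suppose that it is unbounded, so that it contains a half-line. By (O3) there are definable curves $x_i(t)\in D_t$ and $r_i(t)\in(0,16t]$, $1\leq i\leq N$, such that for all large $t$ the balls $(x_i(t),r_i(t))$ carry no thread from $0$. These curves are eventually $C^1$. Any definable condition on $t$ is eventually true or eventually false, so after discarding repetitions the balls are distinct. We show that
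\[
\xi_i:=t\,x_i'(t),\qquad a_i:=-t\,r_i'(t)/r_i(t)
\]
form a thread for large $t$, which is a contradiction. Each estimate below is an application of Lemma~\ref{lem:hardy}.

\emph{Membership in $K_t$.} If $x_i(t)$ eventually lies in $\partial\Omega$, then it eventually stays in one piece, so $\xi_i\in\mathcal T_{x_i}$. Taking $f=U(x_i)$ gives $\langle\xi_i,\nabla U(x_i)\rangle\geq-o(1)$. If eventually $x_i\notin\Omega$, then $f=U(x_i)-ct$ is non-negative, and $\langle\xi_i,\nabla U(x_i)\rangle\geq ct-o(1)$.

\emph{Condition \eqref{T1}.} The coordinates of $x_i/t$ are bounded, so $\xi_i=x_i+o(t)$. Taking $f=\log(16t/r_i)$ gives $-o(1)\leq1+a_i\leq o(1)\ell(L/r_i)^2$.

\emph{Condition \eqref{T2}.} Let $\hat r:=r_i+r_j+|x_i-x_j|$ and $\hat a:=-t\hat r'/\hat r$. Taking $f=\log(\hat r/r_i)$ gives
\[
-o(1)\leq a_i-\hat a\leq o(1)\,\ell(\hat r/r_i)^2,
\]
and likewise for $j$. Hence $a_i-a_j\leq o(1)\ell(\hat r/r_i)^2$. The coordinates of $(x_j-x_i)/\hat r$ are bounded, so $\xi_j-\xi_i+\hat a(x_j-x_i)=o(\hat r)$. Replacing $\hat a$ by $a_i$ costs $o(1)\,\hat r\ell(\hat r/r_i)^2$.

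\emph{Condition \eqref{T3}.} If eventually $r_i\leq\re^{-\gamma t}$, then $f=-\gamma t-\log r_i$ gives $a_i\geq\gamma t-o(1)$.
\end{proof}

Apply Theorem~\ref{thm:selection} with $\rho:=1/(1+\max_{D_t}|\nabla U|)$. For all large $t$ we obtain a smooth field $G_t$ such that, on $D_t$,
\[
|G_t|\leq Ct,\qquad\st G_t\leq C,\qquad\langle G_t,\nabla U\rangle\geq ct\,\mathbf 1\{x\notin\Omega\}-2 .
\]
By \eqref{eq:thin}, each $x\in\Omega$ with $2t\leq|x|\leq6t$ is within $\sigma/2$ of a flat point. At such $x$ we also have $\dv G_t\leq C-\gamma t/4$.

Take smooth functions $\chi_k\geq0$, supported in $\{2\cdot2^k\leq|x|\leq6\cdot2^k\}$, with $|\nabla\chi_k|\leq C2^{-k}$ and $\sum_k\chi_k=1$ away from the origin. Define
\[
F:=\sum_k2^{-k}\chi_k\,G_{2^k},
\]
the sum being over all sufficiently large $k$. This field is smooth and bounded, and the terms of $\nabla F$ which involve $\nabla\chi_k$ are $O(1/|x|)$. For large $|x|$ we therefore have
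\[
\st F\leq\frac C{|x|},\qquad\langle F,\nabla U\rangle\geq c\,\mathbf 1\{x\notin\Omega\}-\frac C{|x|},\qquad-\dv F\geq\frac\gamma4\mathbf 1\{x\in\Omega\}-\frac C{|x|}.
\]
So $F$ satisfies \eqref{eq:escape}.\qed

\subsection{Proof of Theorem~\ref{thm:criterion}}
Let $F$ be an escape field and $\Phi(x,v):=\langle F(x),v\rangle$.

\begin{lemma}\label{lem:virial}
There are a bounded measurable $\Psi:\ZZ\to\R$ and constants $b,c,R>0$ such that $\LL\Phi\leq\Psi$ and $\Pi\Psi\leq-c+b\,\mathbf 1\{|x|<R\}$.
\end{lemma}

\begin{proof}
Since $\Pi\Phi=0$, \eqref{eq:gen} gives
\[
\LL\Phi=\langle v,\nabla F\,v\rangle-2\langle v,n\rangle_+^2\langle F,\nabla U\rangle-\lref\Phi .
\]
Let $\kappa>0$ be smaller than the last limit in \eqref{eq:escape}, and put $\epsilon:=\kappa/(24d^2)$. There is $R$ such that, for $|x|\geq R$,
\[
\Sigma:=\epsilon I-\tfrac12(\nabla F+\nabla F^{\mathsf T})\succeq0,\qquad w:=\epsilon+\langle F,\nabla U\rangle\geq0,\qquad\tr\Sigma+w\geq\kappa .
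\]
For such $x$ we have $\LL\Phi\leq3\epsilon-q-\lref\Phi$, where $q:=\langle v,\Sigma v\rangle+2w\langle v,n\rangle_+^2$. Either $w\geq\kappa/2$, or $\Sigma$ has an eigenvalue at least $\kappa/(2d)$. In both cases $\min\{q,\kappa\}\geq\frac{\kappa}{2d}\langle v,e\rangle_+^2$ for some unit vector $e=e(x)$, and so $\Pi\min\{q,\kappa\}\geq\kappa/(4d^2)$. Take $\Psi:=3\epsilon-\min\{q,\kappa\}-\lref\Phi$ for $|x|\geq R$, $\Psi:=\LL\Phi$ for $|x|<R$, and $c:=\kappa/(8d^2)$.
\end{proof}

Fix $T>4\|F\|_\infty/c$. Fix $S\geq6R$ so large that $\mathcal C:=\mathcal C_S$ satisfies $b\,\pi(\mathcal C^c)/\pi(\mathcal C)\leq c/2$. It suffices to show that $P^{T+S}$ has norm less than one on centred functions in $L^2(\pi)$.

Suppose not. Then there is a sequence of functions $f$ with $\pi(f)=0$ and $\|f\|_2=1$ along which $\eta:=1-\|P^{T+S}f\|_2^2\to0$. Below, $o(1)$ refers to this sequence. Put $u_t:=P^{T+S-t}f$. For the stationary process, $u_t(Z_t)$ is a martingale, so
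\begin{equation}\label{eq:mart}
\mathbb E^\pi\big[(u_t(Z_t)-u_s(Z_s))^2\big]\leq\eta,\qquad0\leq s\leq t\leq T+S .
\end{equation}
In particular, $\mathbb E^\pi|u_t(Z_t)^2-u_0(Z_0)^2|\leq2\sqrt\eta$.

From any starting point $z$, the process stays in a compact set up to time $T$. Dynkin's formula therefore gives $-2\|F\|_\infty\leq\int_0^TP^t\Psi(z)\rd t$. Integrating against $u_0^2\,\pi$, we find
\[
-2\|F\|_\infty\leq\int_0^T\mathbb E^\pi\big[u_0(Z_0)^2\Psi(Z_t)\big]\rd t=\int_0^T\pi(u_t^2\Psi)\rd t+o(1).
\]
By Lemma~\ref{lem:energy}, $\int_0^T\|u_t-\Pi u_t\|_2^2\rd t\to0$. As $\Psi$ is bounded, we may replace $u_t$ by $\Pi u_t$, then $\Psi$ by $\Pi\Psi$, and then restore $u_t$. Since $\|u_t\|_2^2\geq1-\eta$, this yields
\begin{equation}\label{eq:virial}
-2\|F\|_\infty\leq-cT+b\int_0^T\pi(u_t^2\mathbf 1_{\mathcal C})\rd t+o(1).
\end{equation}

For $t\leq T$, \eqref{eq:mart} and Lemma~\ref{lem:small} give
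\[
\eta\geq\gamma_S\iint_{\mathcal C\times\mathcal C}\big(u_t(z)-u_{t+S}(z')\big)^2\pi(\mathrm{d}z)\pi(\mathrm{d}z')\geq\gamma_S\big\{\pi(\mathcal C)\pi(u_t^2\mathbf 1_{\mathcal C})-\pi(u_t\mathbf 1_{\mathcal C})^2\big\}.
\]
Since $u_t$ is centred, $\pi(u_t\mathbf 1_{\mathcal C})^2=\pi(u_t\mathbf 1_{\mathcal C^c})^2\leq\pi(\mathcal C^c)$. Hence $b\,\pi(u_t^2\mathbf 1_{\mathcal C})\leq c/2+o(1)$, uniformly in $t\leq T$. Passing to the limit in \eqref{eq:virial} gives $cT/2\leq2\|F\|_\infty$, contrary to the choice of $T$.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:field} and~\ref{thm:criterion} show that \textsc{(a)} implies \textsc{(b)}.

An irreducible aperiodic chain with a spectral gap in $L^2(\pi)$ is geometrically ergodic, with a $\pi$-integrable Lyapunov function \cite[Theorem~1.3]{KM}. Under \textsc{(b)} this applies to $P^1$, which is irreducible and aperiodic by Lemma~\ref{lem:small}. The total variation distance to $\pi$ is non-increasing in time, so \textsc{(c)} follows.

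Clearly \textsc{(c)} implies \textsc{(d)}. Finally, the speed is one, so for $z=(x,v)$ we have $\bar\pi\{y:|y|>|x|+t\}\leq\|P^t(z,\cdot)-\pi\|_{\mathrm{TV}}$. Thus \textsc{(d)} implies \textsc{(a)}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thick}]
The map $h$ is a smooth definable diffeomorphism, so $U_h$ is tame and $C^1$. It is bounded below, because
\[
\det\nabla h(y)=\cosh|y|\,\big(\sinh|y|/|y|\big)^{d-1}\leq(1+|h(y)|)^d .
\]
Moreover, $\re^{|y|}$ is comparable to $1+|h(y)|$. So the transformed target has an exponential moment exactly when $\bar\pi$ has a moment of positive order. Apply Theorem~\ref{thm:main} to $U_h$, and note that invariance and both notions of ergodicity are preserved by the bijection $(y,v)\mapsto(h(y),v)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By Theorem~\ref{thm:main}, $\hat g:=\int_0^\infty P^tg\rd t$ converges in $L^2(\pi)$, with $\|\hat g\|_2\leq C\|g\|_2$. It solves $-\LL\hat g=g$ for the generator in $L^2(\pi)$. For a stationary ergodic Markov process, such a solution yields the central limit theorem with variance $2\pi(g\hat g)$; see \cite[Theorem~2.1]{Bh}. If the initial law $\mu$ is absolutely continuous with respect to $\pi$, then $\int_0^s|g(Z_t)|\rd t<\infty$ almost surely for each $s$, and $\|\mu P^s-\pi\|_{\mathrm{TV}}\to0$ by \eqref{eq:geo}. Discarding the interval $[0,s]$, and letting $T$ and then $s$ tend to infinity, gives the same limit.
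\end{proof}

\begin{thebibliography}{99}

\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.

\bibitem{Bh} R. N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 60, 1982.

\bibitem{BVD} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a non-reversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.

\bibitem{DBD} G. Deligiannidis, A. Bouchard-C\^ot\'e and A. Doucet. Exponential ergodicity of the bouncy particle sampler. \emph{Ann. Statist.} 47, 2019. Numbering as in the 2017 preprint arXiv:1705.04579.

\bibitem{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.

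\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.

\bibitem{vdDS} L. van den Dries and P. Speissegger. The field of reals with multisummable series and the exponential function. \emph{Proc. London Math. Soc.} 81, 2000.

\bibitem{DGM} A. Durmus, A. Guillin and P. Monmarch\'e. Geometric ergodicity of the bouncy particle sampler. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{FIL} C. Fefferman, A. Israel and G. K. Luli. Finiteness principles for smooth selection. \emph{Geom. Funct. Anal.} 26, 2016.

\bibitem{FS} C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{JH} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.} 85, 2000.

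\bibitem{JT} S. F. Jarner and R. L. Tweedie. Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. \emph{Bernoulli} 9, 2003.

\bibitem{JG} L. T. Johnson and C. J. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Ann. Statist.} 40, 2012.

\bibitem{KM} I. Kontoyiannis and S. P. Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields} 154, 2012.

\bibitem{LL} J. Lu and Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.

\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{MN} A. Mijatovi\'c and V. Niraj. Hypocoercivity of tempered bouncy particle samplers for heavy-tailed targets. arXiv:2608.29657, 2026.

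\bibitem{PdW} E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} 85, 2012.

\bibitem{Sp} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 1999.

\bibitem{Wi} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

\end{thebibliography}

\end{document}
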